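\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicdo{\relax}

\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\slope}{slope}
\newcommand{\III}{\boldsymbol{1}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Large-scale Venn--Abers prediction by rolling a line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives a simpler proof of the theorem of Vovk, Petej, and Fedorova
  that inductive Venn--Abers predictors, which are perfectly calibrated,
  can be computed in linear time after sorting
  and then evaluated in logarithmic time.
  The original proof moves the test observation through the calibration set
  and repairs a convex hull after each move.
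  Here the hull of the calibration set stays fixed, a line is rolled once along it,
  and the predictions are the slopes of that line.
  Correctness comes down to the fact that turning a line anticlockwise
  lowers it to the left of the pivot.
\end{abstract}

\section{Introduction}

Venn--Abers predictors \cite{VP} convert the scores of a classifier into probabilities
by fitting isotonic regression twice, once for each possible label of the test object.
Taken literally, this calls for two new fits per test object.
The main theoretical result of Vovk, Petej, and Fedorova \cite{VPF}
is that, in the inductive version of the method,
the predictions for all possible test objects can be tabulated at the cost of one sort
plus linear time (their Proposition~2),
with the guarantee of perfect calibration intact (their Proposition~1).

Calibration takes only a few lines to prove, and the work lies in the complexity bound.
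The construction given for it in \cite{VPF}
is also the one used in the monograph \cite{VGS}
and in the recent extension to regression \cite{PV}.
This note replaces it by a seven-line procedure and one short lemma.
There are three simplifications:
\begin{itemize}
\item
  No diagram or hull is updated.
  Once ordinary isotonic regression has been fitted to the calibration set,
  all that is carried from one position of the test score to the next is a straight line.
\item
  The isotonic regressions that include the test observation
  do not have to be described.
  The line itself certifies the one value that is wanted.
\item
  The same line is a certificate whether or not the test score ties with a calibration score.
\end{itemize}
The only result quoted without proof is the classical description of isotonic regression
by a convex minorant, which \cite{VPF} adopts as the definition.

Section~\ref{sec:IVAP} states and proves both propositions in full.
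Section~\ref{sec:comparison} compares the proof with earlier work
and says which ideas are borrowed.

\section{Inductive Venn--Abers predictors (IVAPs)}
\label{sec:IVAP}

An \emph{observation} is an object $x$ together with a label $y\in\{0,1\}$.
The \emph{isotonic regression} fitted to finitely many pairs $(s_j,y_j)$ of real numbers
is the nondecreasing function $g$ on the set of the $s_j$
that minimizes $\sum_j(g(s_j)-y_j)^2$.
An IVAP works as follows:
\begin{itemize}
\item
  It holds out $k\ge1$ training observations as the \emph{calibration set}
  and learns a real-valued scoring function from the others,
  which form the \emph{proper training set}.
\item
  It records the scores and labels $(s_1,y_1),\ldots,(s_k,y_k)$ of the calibration set.
  The scores need not be distinct.
\item
  For a test object with score $s$ it outputs $(p_0,p_1):=(f_0(s),f_1(s))$,
  where $f_y(s)$ is the value at $s$ of the isotonic regression
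  fitted to $(s_1,y_1),\ldots,(s_k,y_k),(s,y)$.
\end{itemize}

Here are the two statements from \cite{VPF}.
In the second, as usual, a comparison or an arithmetic operation has unit cost.

\begin{proposition}\label{prop:validity}
  Suppose that the training observations and the test observation $(X,Y)$ are i.i.d.,
  and let $(p_0,p_1)$ be the output of an IVAP for $X$.
  Then $\Expect(Y\mid p_S)=p_S$ a.s.\ for some $\{0,1\}$-valued random variable $S$.
\end{proposition}

\begin{proposition}\label{prop:efficiency}
  From the calibration scores and labels one can build,
  in time $O(k\log k)$ and space $O(k)$,
  a table that gives $(f_0(s),f_1(s))$ for any $s\in\mathbb{R}$ in time $O(\log k)$.
  If the scores come sorted, time $O(k)$ is enough to build it.
\end{proposition}

Both proofs use the standard picture of isotonic regression.
Given any finite sequence of scores and labels,
let $s'_1<\cdots<s'_n$ be its distinct scores.
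Its \emph{cumulative sum diagram} (CSD) consists of $P_0:=(0,0)$ and
\[
  P_i:=\sum_{j:\,s_j\le s'_i}(1,y_j),
  \qquad i=1,\ldots,n.
\]
The \emph{greatest convex minorant} (GCM) is the largest convex function,
on the horizontal range of the CSD,
whose graph has no point of the CSD strictly below it.
The graph is a broken line.
Its maximal segments are its \emph{edges},
and their end-points, which belong to the CSD, are its \emph{corners}.
The value of the isotonic regression at $s'_i$
is the slope of the GCM between the abscissae of $P_{i-1}$ and $P_i$
(\cite{BBBB}, Theorem~1.1).

The first proof is not new: it is the symmetry argument of \cite{VPF}
(see also \cite{LA}), included for completeness.

\begin{proof}[Proof of Proposition~\ref{prop:validity}]
  Take $S:=Y$.
  Fit isotonic regression to the $k$ calibration observations and the test observation,
  with their true labels $Y_1,\ldots,Y_k$ and $Y_{k+1}:=Y$,
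  and let $G_1,\ldots,G_{k+1}$ be the fitted values; thus $G_{k+1}=p_S$.
  The observations with a given fitted value make up one edge of the GCM,
  and the slope of that edge is their mean label.
  Hence $\sum_{j=1}^{k+1}(Y_j-v)\III_{\{G_j=v\}}=0$ for every number $v$.
  By symmetry the summands have the same expectation,
  so $\Expect\bigl((Y-v)\III_{\{p_S=v\}}\bigr)=0$.
  This is the claim, because $p_S$ ranges over the finitely many fractions in $[0,1]$
  with denominator at most $k+1$.
\end{proof}

\subsection*{Computational details}

From now on $P_0,\ldots,P_n$ is the CSD of the calibration set alone.
For a corner $P_c$ of its GCM with $c<n$,
let $P_{c^+}$ be the next corner and let $\mu_c:=\slope(P_c,P_{c^+})$.
Being a mean of labels, $\mu_c$ is at most $1$.
Put $\mu_n:=\infty$, and introduce the shifted points
\[
  A_i:=P_i-(1,1),
  \qquad i=0,\ldots,n.
\]
Say that a line \emph{supports} some points if none of them is strictly below it.

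Algorithm~\ref{alg:roll} has two variables, $c$ and $t$,
and we write $L$ for the line through $P_c$ with slope $t$.
The $i$th iteration of the \textbf{for} loop is called \emph{round}~$i$.
Informally, in round $i$ the line $L$ rolls forward under the GCM
until $A_i$ is no longer below it.

\begin{algorithm}[ht]
  \caption{Tabulating $f_1$}
  \label{alg:roll}
  \begin{algorithmic}[1]
    \State $c:=0$; \ $t:=\mu_0$
    \For{$i=0,1,\ldots,n$}
      \While{$\slope(A_i,P_c)\ge\mu_c$}\label{ln:test}
        \State $t:=\mu_c$\label{ln:edge}
          \Comment{turn $L$ onto the next edge}
        \State $c:=c^+$\label{ln:pivot}
          \Comment{move the pivot to the end of that edge}
      \EndWhile
      \State $t:=\max\bigl(t,\slope(A_i,P_c)\bigr)$\label{ln:max}
        \Comment{turn $L$ onto $A_i$ if $A_i$ is below it}
      \State $F_i:=t$
    \EndFor
  \end{algorithmic}
\end{algorithm}

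\begin{lemma}\label{lem:roll}
  At the end of round $i$:
  \begin{itemize}
  \item[\rm(a)] $c>i$ or $c=i=n$;
  \item[\rm(b)] $L$ supports $P_0,\ldots,P_n$ and $A_0,\ldots,A_i$;
  \item[\rm(c)] $L$ passes through one of $A_0,\ldots,A_i$.
  \end{itemize}
\end{lemma}

\begin{proof}
  (a) By induction, round $i$ starts with $c\ge i$.
  The \textbf{while} loop cannot stop at $c=i<n$,
  since then $\slope(A_i,P_c)=1\ge\mu_c$.
  This proves (a), and shows that $A_0,\ldots,A_i$
  are strictly to the left of $P_c$ throughout the round.
  In particular, $A_i$ is below, on, or above $L$
  according as $\slope(A_i,P_c)$ is greater than, equal to, or less than $t$.

  (b) Initially $L$ contains the first edge, and so supports $P_0,\ldots,P_n$.
  Step~\ref{ln:pivot} leaves $L$ where it is and increases $\mu_c$.
  So $t\le\mu_c$ at all times,
  and steps~\ref{ln:edge} and~\ref{ln:max} can only turn $L$ anticlockwise about $P_c$,
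  to a slope of at most $\mu_c$.
  To the left of $P_c$ such a turn lowers $L$,
  and to the right $L$ stays on or below the GCM by convexity.
  Hence $P_0,\ldots,P_n$ remain supported, and so do $A_0,\ldots,A_{i-1}$.
  After step~\ref{ln:max}, $A_i$ is supported too.

  (c) If the body of the \textbf{while} loop is executed, as it is in round~$0$,
  then the last successful test in step~\ref{ln:test}
  says that $A_i$ is on or below the line $L$ with which the loop ends.
  Step~\ref{ln:max} then makes $L$ pass through $A_i$.
  Otherwise, step~\ref{ln:max} either makes $L$ pass through $A_i$
  or leaves it as it was at the end of round $i-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:efficiency}]
  Given $s$, let $i$ be the number of $s'_1,\ldots,s'_n$ that are less than~$s$.
  We claim that $f_1(s)=F_i$.
  Add $(s,1)$ to the calibration set and translate the resulting CSD by $(-1,-1)$.
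  This gives the diagram
  \begin{equation}\label{eq:augmented}
    A_0,\ldots,A_i,\;P_i,\ldots,P_n,
  \end{equation}
  with $P_i$ left out if $i<n$ and $s=s'_{i+1}$.
  In either case $f_1(s)$ is the slope of the GCM of \eqref{eq:augmented}
  just to the right of $A_i$.
  By Lemma~\ref{lem:roll}, at the end of round $i$ the line $L$ supports \eqref{eq:augmented}
  and passes through two of its points:
  some $A_j$ with $j\le i$, and $P_c$, which is to the right of $A_i$.
  Between these two points the GCM of \eqref{eq:augmented} coincides with $L$:
  it is not below $L$ because $L$ is a convex minorant,
  and it is not above $L$ by convexity.
  This proves the claim.

  It remains to count operations.
  Sorting takes time $O(k\log k)$, and one pass then gives the CSD.
  Its corners are found by Graham's scan \cite{Graham}:
  append $P_0,\ldots,P_n$ to a list one by one,
  and whenever the next-to-last entry is on or above the segment joining its two neighbours,
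  delete it.
  A deletion does not change the GCM,
  the final list has strictly increasing slopes,
  and no point is deleted twice,
  so we obtain the corners in time $O(n)$.
  Algorithm~\ref{alg:roll} also takes time $O(n)$, as $i$ and $c$ only increase.
  Since $n\le k$, all the work after sorting takes time $O(k)$,
  and the total space is $O(k)$.
  For a test score $s$, binary search finds $i$, and with it $f_1(s)=F_i$, in time $O(\log k)$.

  Finally, replacing every pair $(s,y)$ by $(-s,1-y)$
  turns the least-squares fit $g$ into $1-g(-\,\cdot\,)$.
  Therefore $f_0(s)=1-\tilde f_1(-s)$,
  where $\tilde f_1$ is $f_1$ for the calibration pairs $(-s_j,1-y_j)$.
  These pairs are sorted by reversing the order,
  so a second run of the same procedure handles $f_0$.
\end{proof}

For illustration, take seven distinct scores whose labels, in increasing order of score,
are $0,1,0,0,0,1,0$.
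The corners are $P_0,P_1,P_5,P_7$, and the edges have slopes $0,\frac14,\frac12$.
The rounds end as follows:
\[
  \begin{array}{c|cccccccc}
    i & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7\\
    \hline
    c & 5 & 5 & 5 & 5 & 7 & 7 & 7 & 7\\
    \slope(A_i,P_c) & 1/3 & 2/5 & 1/4 & 1/3 & 1/2 & 2/3 & 1/2 & 1\\
    F_i & 1/3 & 2/5 & 2/5 & 2/5 & 1/2 & 2/3 & 2/3 & 1
  \end{array}
\]

\begin{remark}
  The only property of the labels used in Lemma~\ref{lem:roll}
  is that none of them exceeds the postulated test label.
  With $A_i:=P_i-(1,y^*)$, the same proof applies to real labels at most $y^*$
  and the test label $y^*$.
  Together with its mirror image, this also gives the complexity bound
  for inductive Venn--Abers regressors (\cite{PV}, Section~5).
\end{remark}

\section{Comparison with other methods}
\label{sec:comparison}

\subsection{The method of Vovk, Petej, and Fedorova}

The closest earlier work is \cite{VPF} itself.
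(According to the summary in \cite{PV}, on which we rely here,
Section~6.5.3 of \cite{VGS} follows the same route.)
To compute $f_1$, its Algorithms~1 and~2 put the test observation first
and move it past one calibration score at a time.
Each move reflects a point of the CSD, after which a stack of corners is repaired.
A complete verification of that method has to establish the following:
\begin{itemize}
\item
  each reflection produces the CSD for the next position of the test score;
\item
  after each repair the stack lists the corners of the new GCM
  from the edge under the test observation onwards,
  which includes showing that a point falling below that edge becomes a corner
  and that discarded corners are never needed again;
\item
  the value of $f_1$ at a calibration score equals its value just to the left of that score.
\end{itemize}
The proof above uses none of these statements.
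Its invariant concerns one line and two fixed sets of points,
and the diagram containing the test observation appears only once, after the algorithm has finished.

The two computations are nevertheless close relatives.
The line $L$ plays the part of the edge at the top of the stack in \cite{VPF},
and advancing $c$ corresponds to popping the stack.
The use of the CSD, Graham's scan, and binary search, and the symmetry between $f_0$ and $f_1$,
all come from \cite{VPF}.
The gain is in the proof; the bounds are the same.

\subsection{Common tangents}

Manokhin \cite{Manokhin} describes the prediction as the slope of the common tangent
to the hulls of a prefix and a shifted suffix of the CSD,
which is the picture behind \eqref{eq:augmented}.
Points hidden by the hull of the whole CSD can become extreme when the CSD is cut,
and so he stores the hulls of all prefixes and all suffixes
and walks along them to find each tangent.
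He reports linear time on typical data and gives no worst-case bound for the walks.
Lemma~\ref{lem:roll} shows that these families of hulls can be dispensed with.
For $f_1$, the right point of contact can always be taken to be a corner of the whole CSD.
The left one may indeed come from a hidden point (such as $A_4$ in the illustration),
but the left points need no hull, since each is examined only in its own round.

Rolling a supporting line around a convex polygon
is a familiar device in computational geometry,
best known from the rotating calipers of Shamos and Toussaint \cite{Toussaint}.
Pointers that only move forward are likewise behind the linear-time algorithms
for segments of maximum density \cite{GKL,CL}.

\section{Conclusion}

All upper probabilities of an IVAP are slopes taken by one line
as it rolls along the GCM of the calibration set,
and the lower probabilities follow by symmetry.
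This gives the bounds of \cite{VPF} in the worst case and with arbitrary ties.
The argument depends on the postulated test label being extreme,
since this is what keeps the pivot ahead of the test score.
We have not considered intermediate test labels, which IVAPs do not use.

\end{document}
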